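# Active Anomaly Detection with an Unknown Anomalous Distribution: Minimal Cumulative Cost for Small Switching Latency and a Tight Worst-Case M log M Switching Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a search for a known number $L$ of anomalies among $M$ processes, where $2\le L\le M-2$. One process is observed at a time, every switching causes a delay, and the anomalies accrue cost at a common rate until they are declared. When the normal distribution $f$ and the anomalous distribution $g$ are known and the delay is small, the DMSC policy of Qin, Feng, Yang and Hu is asymptotically optimal. It either confirms the anomalies or excludes the normal processes. We determine how much of this result survives when $g$ is unknown and the error constraint $\alpha$ must hold for every $g$ with finite Kullback–Leibler divergences to and from $f$. For delays of order $o(\log(1/\alpha))$, we find the minimal cost to first order and attain it with one policy for all such $g$. This cost exceeds the DMSC cost exactly when DMSC prefers exclusion, and the ratio is unbounded. As $\alpha\to0$, the policy makes $O(M\log M)$ expected switchings, uniformly in $f$ and $g$. The order cannot be improved: for $L=M/2$ and large $M$, there are Poisson instances on which every asymptotically optimal policy makes $\Omega(M\log M)$ switchings.

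**Keywords:** anomaly detection; universal sequential testing; cumulative cost; switching complexity

## 1. Introduction

Consider a decision-maker who must locate $L$ abnormal processes among $M$. An observation of a process takes one unit of time, and a move to another process takes $s$ units. An abnormal process causes damage until it is declared, so the relevant cost is the sum of the declaration times of the anomalies. Each declaration must be correct with probability at least $1-\alpha$.

A typical application is the localization of attacked components in a network. Normal traffic can be measured beforehand, but attack traffic usually cannot. Even if its shape is known, the attack may be active in only an unknown fraction of the time slots. This uncertainty matters most when anomalies are located by exclusion, because a component that looks normal might be under a very weak attack. The decision-maker must first learn from the anomalies what an attack looks like. Exclusion then becomes more efficient as the search proceeds, so it can pay to return to the normal processes many times.

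### 1.1. Related Work

Active hypothesis testing originates with Chernoff [1]. Cohen, Zhao and Swami [2] and Cohen and Zhao [3] studied the cumulative cost of anomalies, including composite hypotheses specified separately for each process. Xing and Fellouris [4] recently optimized all successive declaration times at once, for known distributions and an unknown number of signals. Switching costs under a single terminal decision were treated in [5,6].

The closest work is that of Qin, Feng, Yang and Hu [7], who combined the cumulative cost, a known $L$ and switching latency. Write $N=M-L$, and let $c$ be the cost rate. For known $f,g$ and $s=o(\log(1/\alpha))$, their DMSC policy attains the minimal cost $(1+o(1))\,cV_0\log(1/\alpha)$, where

$$V_0=\min\Big\{\frac{L(L+1)}{2D(g\|f)},\ \frac{LN}{D(f\|g)}\Big\}.\tag{1}$$

In their Case I, the first term is minimal and the anomalies are confirmed one by one. In Case II, the second term is strictly smaller and the normal processes are excluded. They left unknown distributions as an open direction.

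An unknown anomalous distribution has been studied under a single terminal decision. Li, Nitinawarat and Veeravalli [8] observe all processes in parallel, and [9–11] search actively for one target. Composite models with sampling constraints are treated by Hemo et al. [12] and by Tsopelakos, Fellouris and Milenkovic [13]. With one terminal decision, only the final allocation of observations matters. In our problem, the whole sequence of allocations matters. Table 1 summarizes the comparison.

**Table 1.** Related work with a known number of anomalies.

| | Known $g$ | Unknown $g$ |
|---|---|---|
| One terminal decision | [6] | [8,10–12] |
| Cumulative cost with switching latency | [7] | This paper |

We use several existing ideas. Planning from a short pilot sample goes back to Kiefer and Sacks [14]. The information measure $J$ below is familiar from Gutman's classification test [15] and from [8]. Our test statistic is built on the two-sample e-variable of Turner, Ly and Grünwald [16].

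### 1.2. Contributions

We assume a known $f$, equal cost rates, a common unknown $g$ with finite divergences, and $L,N\ge2$.

First, for $s=o(\log(1/\alpha))$, we identify the constant that replaces $V_0$ as the value of a convex program. One policy attains it for every $g$.

Second, we show that the Case I cost of DMSC remains attainable, while the Case II cost never is. Up to a factor of two, the new constant is (1) with $D(f\|g)/N$ replaced by a channel capacity per unit cost.

Third, we determine the worst-case number of switchings needed for asymptotic optimality. At most $4M+45L\log N$ suffice in the limit, and order $L\log N$ can be necessary when $L\ge N$ and $N$ is large. The lower bound holds for all asymptotically optimal policies, including randomized ones. To our knowledge, it is the first switching lower bound in anomaly search that is superlinear in $M$.

### 1.3. Organization

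Section 2 gives the model. Section 3 presents the policy and the theorems. Section 4 discusses their scope, and Section 5 concludes. The proofs are in Appendix A.

## 2. System Model and Problem Formulation

### 2.1. System Model

Fix $L\ge2$, $N=M-L\ge2$ and a known distribution $f$ on $\mathbb R$. Let

$$\mathcal G=\{g\neq f:\ D(g\|f)<\infty,\ D(f\|g)<\infty\}.$$

Under $\mathbb P_{\mathcal H,g}$, the processes in the $L$-element set $\mathcal H$ produce observations from $g\in\mathcal G$, and the others from $f$. All observations are independent.

A policy may be adaptive and randomized. It declares process $m$ at an almost surely finite time $\tau_m$, with $\delta_m=1$ for abnormal and $\delta_m=0$ for normal, and does not probe it afterwards. Time is the number of observations plus $s$ times the number of switchings. Let $W$ be the total number of switchings. For a rate $c>0$, the cumulative cost is

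$$C=c\sum_{m\in\mathcal H}\tau_m .$$

A policy is *reliable on* $\mathcal G'\subseteq\mathcal G$ if $\mathbb P_{\mathcal H,h}(\delta_m\ne\mathbf 1\{m\in\mathcal H\})\le\alpha$ for all $m$, all $\mathcal H$ and all $h\in\mathcal G'$. Our policy is reliable on $\mathcal G$. Our lower bounds need reliability only on

$$\mathcal G(g)=\{h_t:0\le t<1\},\qquad h_t=(1-t)g+tf.$$

This family describes an attack of known shape that is idle in an unknown fraction $t$ of the slots.

Put $B=\log(1/\alpha)$, with natural logarithms. Unless stated otherwise, limits are taken as $\alpha\to0$ with $M,L,f,g,\mathcal H$ fixed. The policy and $s$ may depend on $\alpha$.

### 2.2. Notations

We identify distributions with their densities under a common dominating measure. Write $D=D(g\|f)$, $D_0=D(f\|g)$ and

$$p(t)=D(g\|h_t),\qquad q(t)=D(f\|h_t),\qquad F(t)=\int\frac{(g-f)^2}{h_t}.$$

The functions $p,q$ are continuous on $[0,1]$, and differentiation gives

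$$p(t)=\int_0^t xF(x)\,dx,\qquad q(t)=\int_t^1(1-x)F(x)\,dx.\tag{2}$$

Directly from its definition, $F$ is positive on $(0,1)$, and

$$tF(t)\text{ is nondecreasing},\qquad (1-t)F(t)\text{ is nonincreasing}.\tag{3}$$

For $w,y\ge0$, define

$$J(w,y)=\min_{0\le t\le1}\{wp(t)+yq(t)\},\qquad \Psi(w,y)=Dw-J(w,y).\tag{4}$$

By (2), the unique minimizer for $(w,y)\neq(0,0)$ is $t=y/(w+y)$. The function $J$ is concave, nondecreasing and positively homogeneous. Since $\Psi(w,y)=\max_t\{(D-p(t))w-q(t)y\}$, the function $\Psi$ is strictly increasing in $w$ and nonincreasing in $y$, with $\Psi(0,y)=0$.

## 3. The LPC Policy

### 3.1. The LPC Policy

Let stage $k$ be the period that ends with the declaration of the $k$-th anomaly. A *plan* $z$ consists of numbers $x_{ik}\ge0$ for $1\le k\le i\le L$, and $d_k\ge0$ for $1\le k\le L$. In units of $B$, stage $k$ takes $x_{ik}$ observations from the $i$-th anomaly and $d_k$ from each normal process. Stage $k$ is a *sweep* if $d_k>0$. Put

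$$n_k=\sum_{l\le k}x_{kl},\quad X_k=\sum_{l\le k}\sum_{i\ge l}x_{il},\quad w_k=X_k-n_k,\quad y_k=\sum_{l\le k}d_l,\quad T_k=X_k+Ny_k.$$

By the end of stage $k$, the $k$-th anomaly has received $n_k$, the other anomalies $w_k$ in total, and each normal process $y_k$. The evidence for the $k$-th declaration is

$$G_k=Dn_k+J(w_k,y_k)=DX_k-\Psi(w_k,y_k).\tag{5}$$

With $\Phi(z)=\sum_kT_k$, define

$$V=V(g)=\min\{\Phi(z):\ G_k\ge1\text{ for }k=1,\dots,L\}.\tag{6}$$

This is a convex program. Its set of optimal plans is nonempty and compact.

Any plan can be made *consecutive* without changing $n$, $X$ or $y$. To do so, give the $i$-th anomaly the cumulative amount $\min\{n_i,(X_k-n_1-\dots-n_{i-1})^+\}$ by the end of stage $k$. The anomalies are then sampled one after another.

We now define the Learn–Plan–Check (LPC) policy for $\alpha\le e^{-9}$. Let $b=\lceil\sqrt B\rceil$ and $B'=(1+b^{-1/4})B$. Fix a strictly refining sequence of finite interval partitions of $\mathbb R$ that starts with $\{\mathbb R\}$ and generates the Borel sets. Let $\Pi$ be the last partition with at most $\log b$ cells, each of $f$-mass either zero or at least $1/b$. The *distance* of a sample is the Kolmogorov distance between its empirical distribution and $f$.

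**Algorithm 1: The LPC policy.**

1. **Learn and plan.** Take $b$ observations from each process. The $L$ processes of largest distance are the suspects $\hat{\mathcal H}=\{m_1,\dots,m_L\}$. Let $\hat e$ be the empirical distribution of $m_1$. Set $\hat g=rf$, where on each cell $I\in\Pi$ with $f(I)>0$,
$$r=\frac1b+\Big(1-\frac1b\Big)\frac{\hat e(I)}{f(I)}.$$
If $\hat g=f$ or $V(\hat g)>\log b$, go to Step 3. Otherwise, choose a consecutive optimal plan for $\hat g$.

2. **Check.** For $k=1,\dots,L$, raise the number of post-pilot observations of each process to $B'$ times its planned cumulative amount, rounded up. Visit the suspects first, in order. Let $\nu(\cdot)$ count the post-pilot observations of a set of processes. For each $L$-set $\mathcal H'\not\ni m_k$, put $t=\nu(\mathcal H'\setminus\hat{\mathcal H})/\nu(\mathcal H')$, with $0/0=0$, and $r_t=(1-t)r+t$. Compute
$$Z_k(\mathcal H')=\sum_{\hat{\mathcal H}\setminus\mathcal H'}\log r+\sum_{\hat{\mathcal H}\cap\mathcal H'}\log\frac r{r_t}+\sum_{\mathcal H'\setminus\hat{\mathcal H}}\log\frac1{r_t},$$
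summing over the post-pilot observations of the indicated processes. If all these statistics are at least $\log(2M/\alpha)$, declare $m_k$ abnormal. Otherwise, go to Step 3.

3. **Fall back.** In round $i=1,2,\dots$, take $2^i\lceil B\rceil$ fresh observations from each undeclared process. Declare the process abnormal if the squared distance of this sample exceeds $\log(2^{i+2}M/\alpha)/(2^{i+1}\lceil B\rceil)$.

As soon as $L$ processes have been declared abnormal, declare the others normal and stop.

### 3.2. Example

Take an instance simulated in [7]: $M=5$, $L=2$, $f=\mathrm{Poi}(2)$ and $g=\mathrm{Poi}(0.01)$. Here $D\approx1.937$ and $D_0\approx8.607$. DMSC is asymptotically in Case II, with $V_0\approx0.697$.

Pure exclusion is infeasible in (6), because $J(0,y)=0$. Confirming both anomalies costs $3/D\approx1.549$. A third plan confirms one anomaly, sweeps to depth $y$, and then completes the evidence on the other anomaly. It costs

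$$3/D+Ny-J(1/D,y)/D.$$

The derivative at $y=0$ is $N-D_0/D<0$, so neither mode of DMSC is optimal.

Theorem 2 below applies with $R<0.383$ and gives $V\ge(3-R/D)/D>1.44$. Not knowing $g$ therefore more than doubles the minimal cost in this instance.

### 3.3. Performance Analysis

Let $C^*$ be the infimum of $\mathbb E_{\mathcal H,g}C$ over policies that are reliable on $\mathcal G(g)$.

**Definition 1.** A policy is *asymptotically optimal at* $(\mathcal H,g)$ if it is reliable on $\mathcal G(g)$ and $\mathbb E_{\mathcal H,g}C/C^*\to1$.

#### 3.3.1. Performance Analysis for the Cumulative Cost

**Theorem 1** (Minimal Cumulative Cost). *Let $g\in\mathcal G$, and let $\mathcal H$ be any $L$-set.*

*(i) For any delays $s\ge0$, $\ \liminf C^*/(cB)\ge V(g)$.*

*(ii) The LPC policy is reliable on $\mathcal G$. If $s=o(B)$, it satisfies $\mathbb E_{\mathcal H,g}C/(cB)\to V(g)$ and is asymptotically optimal at $(\mathcal H,g)$.*

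**Proof.** Appendix A.1 shows that a run of a reliable policy traces out nearly feasible plans. Appendix A.3 analyzes LPC. □

To compare $V$ with $V_0$, let $t_R\in(0,1)$ be the unique solution of $Np(t)=q(t)$, and put $R=p(t_R)<D$. By (4),

$$J(w,y)\le R(w+Ny),\quad\text{with equality if }y/(w+y)=t_R.\tag{7}$$

Thus $R$ is the capacity per unit cost [17] of a channel whose two inputs have output laws $g,f$ and costs $1,N$.

**Theorem 2** (The Price of Not Knowing $g$). *Let $g\in\mathcal G$ and $U=\min\{L(L+1)/(2D),\,L/R\}$.*

*(i) We have*

$$\frac U2\le\sum_{k=1}^L\frac{1-(1-R/D)^k}{R}\le V\le U.$$

*Moreover, $e^{-R}+e^{-NR}\ge1$, and hence $R\le(1+\log N)/N$.*

*(ii) We have $V\ge V_0$, with equality if and only if Case I holds. For fixed $M$ and $L$, the ratio $V/V_0$ is unbounded over Poisson pairs $(f,g)$.*

**Proof.** See Appendix A.4. □

#### 3.3.2. Performance Analysis for the Number of Switchings

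A plan can have $L$ sweeps, which require about $LN$ switchings. Optimal plans have far fewer sweeps when $N$ is large, but they can be forced to have many.

**Theorem 3** (Switching Complexity). *Let $s=o(B)$.*

*(i) For every $f$, every $g\in\mathcal G$ and every $\mathcal H$, the LPC policy satisfies*

$$\limsup\mathbb E_{\mathcal H,g}W\le4M+45L\log N.$$

*(ii) There are absolute constants $c_0>0$ and $N_0$ with the following property. Whenever $L\ge N\ge N_0$, there are Poisson distributions $f,g$ such that, for each $\mathcal H$, every policy that is asymptotically optimal at $(\mathcal H,g)$ satisfies*

$$\mathbb P_{\mathcal H,g}(W\ge c_0L\log N)\to1.$$

*In particular, for $L=M/2$, the worst-case number of switchings needed for asymptotic optimality is $\Theta(M\log M)$.*

**Proof.** Appendix A.2 uses duality to show that every optimal plan has at most $3+30L(\log N)/N$ sweeps. Appendix A.3 deduces (i). Appendix A.5 constructs an instance in which every optimal plan has order $L(\log N)/N$ sweeps, and transfers this bound to arbitrary policies. □

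## 4. Discussion

The logarithmic factor in Theorem 3 comes from not knowing $g$. If $g$ is known, one can follow the pilot by a single likelihood-ratio test of each suspect in Case I, or of each other process in Case II. This uses fewer than $2M$ switchings outside the rare fallback.

The factor also depends on requiring exact first-order optimality. The two plans that give $V\le U$ have at most one sweep. Using the cheaper of them in LPC loses at most a factor of two in cost and needs only $O(M)$ switchings.

The lower bounds use reliability against mixtures of $f$ and $g$. They need not hold if the anomalous distribution is known to lie in a parametric family that excludes these mixtures. All results are asymptotic in $\alpha$. We have not optimized the constants or the computation in Step 2, which examines every competing $L$-set.

## 5. Conclusions

For a common unknown anomalous distribution, equal cost rates and $s=o(\log(1/\alpha))$, the minimal cumulative cost is given to first order by (6). The confirmation cost of DMSC remains attainable, and its exclusion cost does not. Attaining the new optimum takes order $M\log M$ switchings in the worst case. We leave open the exact cost for unknown $g$ when $s$ is comparable to $\log(1/\alpha)$, and the switching complexity for unequal cost rates.

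## Appendix A. Proofs of the Theorems

### Appendix A.1. The Asymptotic Lower Bound on the Cost

Fix a policy that is reliable on $\mathcal G(g)$, and write $\mathbb P=\mathbb P_{\mathcal H,g}$. Order the members of $\mathcal H$ by declaration time, breaking ties by index.

Each normal process $j$ then defines a random plan $z^j$. In this plan, $Bx_{ik}$ is the number of observations of the $i$-th anomaly in stage $k$, and $Bd_k$ is the number of observations of $j$ in that stage. Since delays are nonnegative,

$$\frac C{cB}\ge\frac1N\sum_{j\notin\mathcal H}\Phi(z^j).\tag{A1}$$

**Lemma A1.** *For every $\varepsilon\in(0,1)$ and $K<\infty$,*

$$\mathbb P\Big(C\le KcB,\ \min_{j,k}G_k(z^j)<1-\varepsilon\Big)\to0.$$

**Proof.** Fix $m\in\mathcal H$, $j\notin\mathcal H$ and $t\in[0,1)$. Let $\mathbb P'$ have anomaly set $(\mathcal H\setminus\{m\})\cup\{j\}$ and anomalous distribution $h_t$. Let $Z$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ at time $\tau_m$. A change of measure gives

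$$\mathbb P\big(Z\le(1-\varepsilon/3)B\big)\le\mathbb P(\delta_m=0)+e^{(1-\varepsilon/3)B}\,\mathbb P'(\delta_m=1)\le\alpha+\alpha^{\varepsilon/3}.$$

On $\{C\le KcB\}$, at most $KB$ observations are taken by time $\tau_m$. The increments of $Z$ have mean $D$ on process $m$, mean $p(t)$ on the other anomalies, and mean $q(t)$ on $j$. They vanish on the remaining processes.

By the strong law, the first $KB$ centered partial sums of each process are uniformly $o(B)$ almost surely. Hence, if $m$ has rank $k$,

$$Z/B=Dn_k+w_kp(t)+y_kq(t)+o(1)$$

on this event.

By continuity, a finite grid in $[0,1)$ approximates the minimum in (4) within $\varepsilon/3$, uniformly over $w,y\le K$. A union bound over $m$, $j$ and the grid completes the proof. □

Take $K=V+1$. With probability tending to one, either $C>KcB$ or every $z^j/(1-\varepsilon)$ is feasible. By (A1),

$$\mathbb P\big(C\ge(1-\varepsilon)cBV\big)\to1.\tag{A2}$$

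This holds for every family of reliable policies, which proves Theorem 1(i).

### Appendix A.2. The Number of Sweeps in an Optimal Plan

Fix any optimal plan. Formula (4) extends $J$ to a finite concave function on $\mathbb R^2$. Its supergradients are the convex combinations of the pairs $(p(t),q(t))$ over minimizing $t$.

Program (6) is strictly feasible. The Karush–Kuhn–Tucker theorem [18, Section 28] therefore gives multipliers $\lambda_k\ge0$ and supergradients $(p_k,q_k)$ of $J$ at $(w_k,y_k)$ with the following properties. Put

$$a_k=\lambda_k(D-p_k),\qquad P_k=\sum_{j\ge k}(1-\lambda_jp_j),\qquad Q_k=\sum_{j\ge k}(N-\lambda_jq_j),$$

with $P_{L+1}=Q_{L+1}=0$. In the linearized Lagrangian, $x_{ik}$ has coefficient $P_k-a_i$ and $d_k$ has coefficient $Q_k$. Thus

$$a_i\le P_k\ \text{ for }k\le i,\quad\text{with equality if }x_{ik}>0;\tag{A3}$$

$$Q_k\ge0,\quad\text{with equality if }d_k>0.\tag{A4}$$

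Also, $\lambda_k>0$ implies $G_k=1$. These conditions and homogeneity give $V=\sum_k\lambda_k$.

If $(w_k,y_k)\ne(0,0)$, let $t_k=y_k/(w_k+y_k)$, so that $(p_k,q_k)=(p(t_k),q(t_k))$. In all cases $0\le p_k\le D$, and $p_k<D$ if $w_k>0$. Taking $i=k$ in (A3) gives

$$D\lambda_k\le1+P_{k+1}\le L-k+1.\tag{A5}$$

The first inequality is an equality exactly when $a_k=P_k$.

At a sweep $u$, we have $Q_u=0$. Hence (A4) gives

$$\lambda_uq_u\ge N,\qquad\text{and}\qquad\lambda_{u-1}q_{u-1}\le N\ \text{ if }u\ge2.\tag{A6}$$

**Lemma A2.** *Every optimal plan has the following properties.*

*(a) For all $k$, we have $n_k>0$, $G_k=1$ and $a_k=\min_{l\le k}P_l>0$. The sequence $w_k$ is nondecreasing, and $n_k$ is nonincreasing.*

*(b) The sequences $t_k$, $\lambda_k$ and $\lambda_kp_k$ are nonincreasing on $k\ge2$.*

*(c) If $u\ge2$ is a sweep, then $P_u=\min_{l\le u}P_l$. In particular, $\lambda_{u-1}p_{u-1}\le1$.*

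**Proof.** *Step 1: every $P_l$ is positive.* By (5), $DX_k\ge1$, with strict inequality if $w_k>0$. If $w_i=0$, then $x_{i1}=X_1>0$, which can hold for at most one $i$. Since $L\ge2$, it follows that $V>L/D$.

By (A3), $P_l\ge0$. Suppose $P_l=0$. Then $a_i=0$ for all $i\ge l$, so for these indices $\lambda_i=0$ unless $w_i=0$. Since $P_l=0$, some $i\ge l$ has $\lambda_i>0$. For this $i$ we have $x_{i1}>0$, so $P_1=a_i=0$.

Applying the same argument with $l=1$ shows that $\lambda_i$ is the only nonzero multiplier. Then $V=\lambda_i\le L/D$ by (A5), a contradiction.

Consequently, $n_k>0$ implies $a_k=\min_{l\le k}P_l>0$ and $G_k=1$.

*Step 2: sweeps.* Let $u=v+1$ be a sweep with $n_v>0$. By (A6), $\lambda_u>0$ and $q_u>0$. Hence $G_u=1$, $w_u>0$ and $0<a_u\le a_v$.

We claim that $\Psi(w_u,y_u)>\Psi(w_v,y_v)$. This is clear if $w_v=0$. Otherwise, (A6) gives

$$\frac{q_v}{D-p_v}=\frac{\lambda_vq_v}{a_v}\le\frac{\lambda_uq_u}{a_u}=\frac{q_u}{D-p_u}.$$

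By (2), $q(t)/(D-p(t))$ is the average of $(1-x)/x$ over $[t,1]$ with weight $xF(x)$. It is therefore strictly decreasing, so $0<t_u\le t_v$. Thus $w_u/y_u\ge w_v/y_v$. Since $y_u>y_v$, the claim follows from homogeneity.

By (5), the claim gives $X_u>X_v$. Hence some $x_{iu}$ is positive, and $P_u=a_i\le P_l$ for all $l\le u$.

*Step 3: every $n_k$ is positive.* Let $v$ be the last index with $n_v>0$. Since $\Psi$ is strictly increasing in $w$,

$$J(X_v,y_v)<G_v=1.$$

If $n_k=0$ for some $k<v$, then $G_k=J(X_k,y_k)<1$, which is infeasible. If $v<L$, then $X_{v+1}=X_v$ and $J(X_v,y_{v+1})=G_{v+1}\ge1$. Stage $v+1$ would then be a sweep with $X_{v+1}=X_v$, contrary to Step 2.

*Step 4: monotonicity.* Both $\Psi(w_k,y_k)=DX_k-1$ and $y_k$ are nondecreasing, so $w_k$ is nondecreasing. Hence $Dn_k=1-J(w_k,y_k)$ is nonincreasing.

For $k\ge2$ we have $w_k\ge n_1>0$. Step 2 gives $t_{k+1}\le t_k$ when $k+1$ is a sweep. Otherwise, the same inequality follows from $y_{k+1}=y_k$. Since $a_k$ is nonincreasing, so are $\lambda_k=a_k/(D-p_k)$ and $\lambda_kp_k$. □

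**Lemma A3.** *Suppose the last sweep is $u=v+1\ge3$, and that $a_v=P_v$ and $Np_v\le q_v$. Then $v-1\le30L(\log N)/N$.*

**Proof.** The claim is trivial for $N\le3$, so let $N\ge4$. Put $\ell=L-v$. Note that $0<t_u\le t_v<1$.

*Step 1: a consequence of duality.* We have $\lambda_vp_v\le1$, $\lambda_vq_v\le N$ and $Q_u=0$. Therefore

$$\sum_{j>v}\lambda_j\frac{p_j}{p_v}\ge\lambda_v(\ell-P_u),\qquad\sum_{j>v}\lambda_j\frac{q_j}{q_v}\ge\lambda_v\ell.\tag{A7}$$

Let $\zeta=D\lambda_v=1+P_u\le\ell+1$. By Lemma A2(b) and (A5),

$$\lambda_j\le\lambda_v\min\{1,(L-j+1)/\zeta\}\qquad(j>v).$$

The trapezoid bound for the convex function $(1-x/\zeta)^+$ gives $\sum_{i=1}^{\ell}(1-i/\zeta)^+\ge(\zeta-1)/2$. Hence

$$\sum_{j>v}\lambda_j\le\lambda_v(\ell-P_u/2).\tag{A8}$$

Combining (A7) and (A8),

$$\sum_{j>v}\lambda_j\Big(\frac{p_j}{p_v}+\frac{q_j}{q_v}-2\Big)\ge0.$$

Terms with $t_j=t_v$ vanish. Not all terms are of this kind, since otherwise the second inequality in (A7) would contradict (A8) and $P_u>0$. So some $j>v$ satisfies

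$$\theta:=\frac{t_j}{t_v}<1,\qquad\frac{p_j}{p_v}+\frac{q_j}{q_v}\ge2.\tag{A9}$$

Since $y_j\ge y_v$, $w_j\ge w_v$ and the $n_k$ are nonincreasing,

$$\theta\ge\frac{w_v+y_v}{w_j+y_v}\ge\frac{w_v}{w_L}\ge\frac{n_1+\dots+n_{v-1}}{n_1+\dots+n_{L-1}}\ge\frac{v-1}{L-1}.\tag{A10}$$

*Step 2: $\theta$ is small.* Write $t=t_v$, $\varphi=tF(t)$ and $\Lambda=q(t)/\varphi$. By (2) and (3),

$$p(\theta t)\le\theta p(t),\qquad q(\theta t)-q(t)\le\varphi\log(1/\theta),\qquad q(t)\ge\varphi\,(\log(1/t)-1).$$

The first two bounds and (A9) give

$$\Lambda\le\frac{\log(1/\theta)}{1-\theta}\le1+\log(1/\theta).$$

Together with the third bound, this yields

$$\theta\le e^{1-\Lambda}\le e^2t.$$

Again by (2) and (3),

$$p(t)\ge(1-t)F(t)\,t^2/2,\qquad q(t)\le(1-t)^2F(t).$$

The hypothesis $Np(t)\le q(t)$ now gives $Nt^2\le2(1-t)$, so $t\le1/2$. It also gives $\Lambda\ge Np(t)/\varphi\ge Nt/4$.

If $\Lambda\le\log N$, then $\theta\le e^2t\le4e^2(\log N)/N$. Otherwise, $\theta\le e/N$. In both cases $\theta\le30(\log N)/N$, and (A10) completes the proof. □

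**Lemma A4.** *Every optimal plan has at most $3+30L(\log N)/N$ sweeps.*

**Proof.** Suppose there are at least four sweeps, and let the last be $v+1$. Then there is a sweep $k$ with $3\le k\le v$.

By Lemma A2, $P_k=\min_{l\le k}P_l$, and $\lambda_jp_j\le1$ for all $j\ge k-1$. Thus $P_j$ is nonincreasing from $k$ on, and $a_v=P_v$.

Also, $Np_k\le N/\lambda_k\le q_k$. Since $t_v\le t_k$, we get $Np_v\le q_v$. Lemma A3 applies, and there are at most $v+1$ sweeps. □

### Appendix A.3. The Performance of the LPC Policy

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant [19]. It states that the Kolmogorov distance between an $n$-sample empirical distribution and its law exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

**Reliability.** Condition on the pilot, and suppose that the suspect $m_k$ is normal. To declare it abnormal in Step 2, the policy needs $Z_k(\mathcal H)\ge\log(2M/\alpha)$. The sample sizes in this statistic are fixed by the pilot.

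Following [16], put $\xi=\mathbb E_g[r/r_t]$ and $\xi'=\mathbb E_g[1/r_t]$. Then $(1-t)\xi+t\xi'=1$ and $\mathbb E_fr=1$. By independence and the weighted AM–GM inequality,

$$\mathbb Ee^{Z_k(\mathcal H)}=\big(\xi^{1-t}(\xi')^{t}\big)^{\nu(\mathcal H)}\le1.$$

By Markov's inequality, Step 2 falsely declares a given normal process with probability at most $\alpha/(2M)$. By DKW, Step 3 does so with probability at most $\sum_{i\ge1}\alpha/(2^{i+1}M)=\alpha/(2M)$.

Exactly $L$ processes are declared abnormal, so a miss requires a false alarm. The probability of any error is therefore at most $\alpha$.

**The fallback.** Let $\Delta>0$ be the Kolmogorov distance between $g$ and $f$. There is an $i_0$, independent of $\alpha$, such that the threshold in every round $i\ge i_0$ is below $\Delta^2/4$. Such a round fails to finish the search with probability at most $2L\exp(-2^{i-1}B\Delta^2)$.

Hence Step 3 terminates almost surely. Given any past, it uses $O(B)$ observations and $O(1)$ switchings in expectation.

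**The pilot.** Let $\mathcal E$ be the event that every pilot sample is within Kolmogorov distance $b^{-1/3}$ of its own law. Then $\mathbb P(\mathcal E^c)\le2M\exp(-2b^{1/3})$.

Let $g_\Pi=\sum_{I\in\Pi}g(I)f(\cdot\mid I)$, omitting null cells. On $\mathcal E$, for small $\alpha$,

$$\hat{\mathcal H}=\mathcal H,\qquad\|\hat g-g_\Pi\|_1=O(b^{-1/3}\log b).$$

Martingale convergence gives $\|g_\Pi-g\|_1\to0$. So $\hat g\to g$ in total variation, uniformly on $\mathcal E$.

For a fixed plan, $G_k$ is a nonnegative combination of divergences and is lower semicontinuous in $g$. If $z$ is optimal for $g$ and $\varepsilon>0$, then $(1+\varepsilon)z$ is eventually feasible for $\hat g$. Thus, uniformly on $\mathcal E$,

$$V(\hat g)\le V(g)+o(1).\tag{A11}$$

In particular, Step 2 is entered on $\mathcal E$ for small $\alpha$.

**The checks.** Condition on a pilot in $\mathcal E$. If the anomalies had law $\hat g$, the mean of $Z_k(\mathcal H')$ would be

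$$\hat D\,\nu(\mathcal H\setminus\mathcal H')+\hat J\big(\nu(\mathcal H\cap\mathcal H'),\nu(\mathcal H'\setminus\mathcal H)\big),$$

where hats refer to $\hat g$. Removing the rounding can only decrease this quantity, and leaves $B'[\hat DX_k-\hat\Psi(w',y')]$. Here $w'\le w_k$ because $m_k\notin\mathcal H'$, and $y'\ge y_k$ because $\mathcal H'$ contains a normal process. By (5), the mean would be at least $B'$.

Step 2 takes $O(B\log b)$ observations. Since $1/b\le r\le b$, each summand is bounded in absolute value by $\log b$. It is also constant on the cells of $\Pi$. Replacing $\hat g$ by the true $g$ therefore changes the mean by

$$O(Bb^{-1/3}\log^3b)=o(Bb^{-1/4}).$$

For small $\alpha$, the true mean thus exceeds the threshold by at least $Bb^{-1/4}/2$. By Hoeffding's inequality, some check fails with probability at most $\exp(-\Omega(Bb^{-1/2}/\log^3b))$.

**Switchings.** If the plan has $S$ sweeps, Steps 1 and 2 make at most $M+L+S(N+1)$ visits. Indeed, each sweep adds $N$ visits and interrupts at most one suspect. Since $\hat g\in\mathcal G$ whenever Step 2 is entered, Lemma A4 bounds this number by

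$$M+L+3(N+1)+30\,\frac{N+1}N\,L\log N\le4M+45L\log N.$$

Step 3 is entered with probability $o(1)$, so it adds $o(1)$ expected switchings. This proves Theorem 3(i).

**Cost.** Let $s=o(B)$. If $\mathcal E$ occurs and all checks pass, then $C/c\le B'V(\hat g)+o(B)$.

The complementary event has probability $o(1/\log b)$. Steps 1 and 2 always last $O(B\log b)$, and Step 3 has conditional expected duration $O(B)$. This event therefore contributes $o(B)$ to the expected cost. Together with (A11) and Theorem 1(i), this proves Theorem 1(ii).

### Appendix A.4. Comparison with the DMSC Cost

**Upper bound.** The plan with $x_{kk}=1/D$ and all other entries zero is feasible and costs $L(L+1)/(2D)$.

Alternatively, choose $w,y$ with $y/(w+y)=t_R$ and $w+Ny=1/R$. Set $x_{i1}=w/L$ for all $i$, $d_1=y$, and all other entries to zero. Then $G_k\ge J(w,y)=1$, and the cost is $L/R$. Hence $V\le U$.

**Lower bound.** By (7), every feasible plan satisfies $1\le(D-R)n_k+RT_k$. Put $\rho=1-R/D$ and $\omega_k=(1-\rho^{L-k+1})/R$, so that $\omega_k-\omega_{k+1}=\rho^{L-k}/D$. Since $n_1+\dots+n_k\le T_k$, summation by parts gives

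$$\sum_k\omega_k\le\sum_k\Big(\frac{(D-R)\rho^{L-k}}D+R\omega_k\Big)T_k=\sum_kT_k.$$

This is the middle inequality of Theorem 2(i).

Let $x=R/D$ and $x_0=2/(L+1)$. If $x\ge x_0$, then $\sum_{k\ge1}(1-x)^k\le(L-1)/2$, so $\sum_k\omega_k\ge L/(2R)$. If $x<x_0$, use the fact that $(1-(1-x)^k)/x$ is nonincreasing in $x$. Comparison with $x_0$ gives

$$\sum_k\omega_k\ge\frac L{2Dx_0}=\frac{L(L+1)}{4D}.$$

In both cases $\sum_k\omega_k\ge U/2$.

**The bound on $R$.** We have $p(t)\le-\log(1-t)$ and $q(t)\le-\log t$. At $t=t_R$, these give $e^{-R}+e^{-NR}\ge1$. If $R>(1+\log N)/N$, then

$$e^{-NR}<\frac1{eN}<\frac1{N+1}\le\frac R{1+R}\le1-e^{-R},$$

a contradiction. This completes Theorem 2(i).

**The two cases.** For a feasible plan, put $\eta_k=\min\{1,D_0y_k\}$, and let $\bar\eta$ be their average. Since $J(w,y)\le D_0y$, we have $Dn_k\ge1-\eta_k$. Both $1-\eta_k$ and $L-k+1$ are nonincreasing, so Chebyshev's sum inequality gives

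$$\Phi\ge\sum_k\Big(\frac{(L-k+1)(1-\eta_k)}D+\frac{N\eta_k}{D_0}\Big)\ge(1-\bar\eta)\frac{L(L+1)}{2D}+\bar\eta\frac{LN}{D_0}\ge V_0.$$

In Case I, the first plan above attains $V_0$. In Case II, equality would require $\bar\eta=1$. But then $X_k\ge1/D$ gives $\Phi\ge L/D+LN/D_0>V_0$.

Finally, $V\ge L/D$ implies $V/V_0\ge D_0/(ND)$. This ratio diverges for $f=\mathrm{Poi}(2)$ and $g=\mathrm{Poi}(\mu)$ as $\mu\to0$. Theorem 2(ii) follows.

### Appendix A.5. The Lower Bound on the Number of Switchings

In the construction and in Lemma A5, $N$ is sufficiently large. There, asymptotic notation refers to $N\to\infty$, uniformly in $L\ge N$.

**The instance.** Let $f=\mathrm{Poi}(\mu_f)$ and $g=\mathrm{Poi}(\mu_g)$, where

$$\mu_f=\frac LN\log\frac{200N}{\log N}.$$

Put $\kappa=1-e^{-\mu_f}$, so that $1-\kappa\le(\log N)/(200N)$. As $\mu_g\downarrow0$ with $L,N$ fixed, $D\to\mu_f$ from below, and

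$$tF(t)\to\frac\kappa{1-\kappa t},\qquad q(t)\to\kappa\log\frac1t+(1-\kappa)\log\frac{1-\kappa}{1-\kappa t}.$$

The convergence is uniform on $[N^{-3},1/2]$. Indeed, on that interval both integrands are uniformly Lipschitz in the value of $g$, and $g$ converges in total variation to the point mass at zero. On the same interval, the limit of $q(t)$ is $\log(1/t)+o(1)$.

Write $\beta=ND/L$ and $\sigma=e^{-\beta}$. We can therefore fix $\mu_g>0$ so small that

$$\frac{\log N}{200N}\le\sigma\le\frac{\log N}{100N}$$

and

$$|q(t)-\log(1/t)|\le1,\qquad\tfrac12\le tF(t)\le2\qquad(N^{-3}\le t\le\tfrac12).\tag{A12}$$

Then $\beta\sim\log N$ and $L\sigma\to\infty$. By (2) and (3), $p(t)\le2t$ for all $t\le1/2$.

**Lemma A5.** *In every optimal plan for this instance, each of the stages $2,\dots,\lceil L\sigma/250\rceil$ is a sweep.*

**Proof.** Use the notation of Appendix A.2. Let $u$ be the last sweep, with $u=0$ if there is none.

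*Step 1: the multipliers.* By (A5), $\lambda_k\le L/D=N/\beta$. At a sweep $k$, (A6) gives $q_k\ge\beta\ge q(e\sigma)$, so $t_k\le e\sigma$.

Between sweeps, $y_k$ is constant and $w_k$ is nondecreasing. Hence $t_k\le e\sigma$ whenever $t_k$ is defined. For these $k$,

$$\lambda_kp_k\le\frac{2Nt_k}\beta\le\frac18,\qquad Np_k\le2e\sigma N\le\beta-2\le q_k.\tag{A13}$$

Only $t_1$ can be undefined. In that case $w_1=0$, so $x_{22}=n_2>0$ and $P_2=a_2\le P_1$.

Thus $P_k$ is nonincreasing, and $a_k=P_k$ for all $k$. By (A5),

$$D\lambda_k=L-k+1-\sum_{j>k}\lambda_jp_j\ge\tfrac78(L-k+1).\tag{A14}$$

Lemma A3 now gives $u\le2+30L(\log N)/N=O(L\sigma)$.

*Step 2: the sample sizes.* Suppose $x_{ik}>0$ with $k<i$. Then $w_k>0$, so (A13) gives $P_k>P_i$. But (A3) gives $P_k=a_i=P_i$, a contradiction. Hence

$$w_k=n_1+\dots+n_{k-1}\le(k-1)/D.$$

Stage 1 is not a sweep, since otherwise $t_1=1$. The bound $t_u\le e\sigma$ gives

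$$y_L\le2e\sigma u/D=O(\sigma^2L/D),\tag{A15}$$

and this also holds if $u=0$. Taking $t=\sigma^2$ in (4),

$$J(w_k,y_k)\le w_kp(\sigma^2)+y_Lq(\sigma^2)=O(\sigma^2\beta L/D)=O(\sigma^2N)=o(1).$$

Since $G_k=1$, it follows that

$$n_k\ge\frac1{2D},\qquad w_k\ge\frac{k-1}{2D}.\tag{A16}$$

*Step 3: $u>L\sigma/250$.* Suppose not. By (A15) and (A16), for $k\ge2$,

$$t_k\le\bar t_k:=\frac{4e}{250}\cdot\frac{\sigma^2L}{k-1}.$$

Here $\bar t_k\ge N^{-3}$. Since $\log(250/(4e^2))>2.1$, (A12) gives

$$q_k\ge\log(1/\bar t_k)-1\ge2\beta+2.1-\log\frac L{k-1}.\tag{A17}$$

If $\bar t_k>1/2$, this holds trivially because the middle term is negative.

Use $t_k\le e\sigma$ when $k-1\le L\sigma$, and $t_k\le\bar t_k$ otherwise. This gives $\sum_{k\ge2}t_k=O(\sigma^2L\beta)$. By (A13),

$$\sum_{k\ge2}\lambda_kp_k=O(\sigma^2NL)=o(L/\beta).$$

Then (A14) gives $\sum_{k\ge2}D\lambda_k=L^2/2-o(L^2/\beta)$.

We also have $D\lambda_k\le L$ and $\sum_{i<L}\log(L/i)\le L$. Therefore (A17) yields

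$$\sum_{k\ge2}D\lambda_kq_k\ge(2\beta+2.1)\Big(\frac{L^2}2-o(L^2/\beta)\Big)-L^2=(\beta+0.05-o(1))L^2.$$

But $Q_2\ge0$ bounds the left side by $DN(L-1)<\beta L^2$, a contradiction.

*Step 4: all stages $2,\dots,u$ are sweeps.* We have $t_2\ge t_u>0$ and $y_1=0$, so stage 2 is a sweep.

Suppose two successive sweeps are not adjacent. By (A6), $\lambda_kq_k\ge N$ at the first of them, and $\lambda_kq_k\le N$ just before the second. So some $j$ with $2\le j<u$ satisfies

$$y_{j+1}=y_j>0,\qquad\lambda_jq_j\ge N\ge\lambda_{j+1}q_{j+1}.\tag{A18}$$

By (A14), $\lambda_{j+1}\ge L/(2D)$ and $\lambda_j-\lambda_{j+1}\le1/D$. Hence $q_j\le q_{j+1}\le2\beta$, and (A12) forces $t_{j+1}\ge N^{-3}$.

By (A16) and $y_j\le w_j\le j/D$,

$$\frac{t_j}{t_{j+1}}=1+\frac{n_j}{w_j+y_j}\ge1+\frac1{4j}.$$

Equations (2) and (A12) then give $q_{j+1}-q_j\ge\frac14\log(t_j/t_{j+1})\ge1/(20j)$. Consequently,

$$D(\lambda_{j+1}q_{j+1}-\lambda_jq_j)\ge\frac L{40j}-2\beta>0,$$

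because $j=O(L\sigma)$ and $\sigma\beta\to0$. This contradicts (A18). □

**Proof of Theorem 3(ii).** Fix this instance and let $\alpha\to0$. By Theorem 1, an asymptotically optimal policy has $\mathbb EC/(cB)\to V$. Since $C\ge0$, (A2) implies that $C/(cB)\to V$ in probability.

By Lemma A1, each plan $z^j$ is feasible up to an error that tends to zero in probability. In particular, $\Phi(z^j)\ge V-o(1)$ in probability. By (A1), it follows that $\Phi(z^j)\to V$ in probability for every normal process $j$.

The sublevel sets of $\Phi$ are compact, and the constraints are continuous. Hence the distance from each $z^j$ to the set of optimal plans tends to zero in probability.

Let $K=\lceil L\sigma/250\rceil$. By Lemma A5 and compactness, $d_2,\dots,d_K$ are bounded away from zero on the set of optimal plans. With probability tending to one, the policy therefore observes every normal process in each of the stages $2,\dots,K$. Each such stage contains at least $N-1$ switchings. Thus

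$$W\ge(K-1)(N-1)\ge c_0L\log N$$

for an absolute constant $c_0>0$ and all $L\ge N\ge N_0$. □
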